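# Reinforcement Learning in Decomposable Models with Unobserved Additive Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning in a system of $N$ independently parameterized subsystems whose random outputs are added to the state, as in a queueing network. When the individual outputs are observed, the number of mistakes is known to be essentially linear in $N$. When only the state is observed, the available bounds are exponential. We give an elimination algorithm that uses the state alone. For queueing networks of any topology, with arbitrary dependence of the rates on the state and action, its mistake bound is quasi-polynomial. The bound is polynomial if either the number of queues or the number of parallel links is bounded. For general bounded outputs the bound is $N^{O(\log N)}$, provided each output has boundedly many values, one of which has probability exceeding $1/2$ by a fixed margin. We prove that this rate is optimal, and that without the margin every algorithm can be forced to make $e^{\Omega(\sqrt N)}$ mistakes. Both lower bounds hold for a single queue to which jobs arrive singly or in pairs.

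**Keywords:** Reinforcement Learning, Decomposable models, Queueing networks, Mistake bounds

## 1. Introduction

Structural knowledge is useful in Reinforcement Learning (RL) when it makes the cost of learning depend on the number of unknowns rather than on the number of states. Dyagilev, Mannor and Shimkin (n.d.), henceforth DMS, studied this question for a finite family of Markov Decision Processes (MDPs) indexed by a set $\Theta$. Their Parameter Elimination (PEL) algorithm makes a number of mistakes that is nearly linear in $|\Theta|$, whatever the size of the state space. Lattimore et al. (2013) obtained nearly matching upper and lower bounds for general finite families, again linear in $|\Theta|$.

For a system built from $N$ subsystems, $|\Theta|=\prod_j|\Theta^j|$ is exponential in $N$. DMS therefore introduced *decomposable models*, in which the subsystems interact through coupling variables, and reduced the product to the sum $\sum_j|\Theta^j|$. Their reduction requires every coupling variable to be observed. The following example, in the spirit of their Example 3, shows where the requirement comes from.

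**Example 1** A network of queues is served by $N$ links. In each time slot, link $j$ moves one job with a probability determined by the state, the action and an unknown parameter $\theta^j$. A controller that sees every move can test each $\theta^j$ separately. A controller that sees only queue lengths cannot tell which of two parallel links moved a job. It cannot even distinguish a slot in which nothing happened from one in which jobs moved all the way around a cycle.

In this paper we ask whether such systems can be learned efficiently from the state alone. We consider *additive* couplings, for which the next state reveals the sum of the subsystem outputs. The answer is not apparent even for one queue fed by $N$ independent sources with two candidate parameters each. For fixed accuracy and discount factor, our results give the following worst-case mistake counts.

| Sources | Outputs observed (DMS) | State only (this paper) |
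|---|---|---|
| Single arrivals | $\tilde O(N)$ | $N^{O(1)}$ |
| Single or double arrivals, probabilities at most $1/3$ | $\tilde O(N)$ | $N^{\Theta(\log N)}$ |
| Single or double arrivals, any probabilities | $\tilde O(N)$ | $e^{\Omega(\sqrt N)}$ |

The upper bounds extend well beyond one queue. We prove a quasi-polynomial bound for every network of the kind in Example 1, with no assumption on its topology or rates. We also prove one for every additive model in which each subsystem has a dominant outcome. One algorithm attains all of these bounds.

Existing results do not give such guarantees. Bounds for factored MDPs (Kearns and Koller, 1999; Osband and Van Roy, 2014) require the components of the next state to be conditionally independent, which fails once a job moves between two queues. Approximate factorization (Lu et al., 2024) pays for this dependence with a bias. Wan et al. (2024) allow unobserved exogenous inputs, with bounds in terms of a linear dimension that can be exponential for $N$ independent inputs. Anselmi et al. (2023) treat the specific problem of admission control in a partially observed network.

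Our analysis uses a two-scale version of the eluder argument (Russo and Van Roy, 2013; Liu et al., 2023). The main work is to show that the argument applies to convolutions. Characteristic functions and moment matching are standard tools for approximating and learning a *single* sum of independent variables (Daskalakis and Papadimitriou, 2015; Diakonikolas et al., 2016). That task needs a number of samples independent of $N$, even for three-valued summands (De et al., 2018). Our task is different, since knowledge must be carried from one state-action pair to another.

The lower bounds use a sum to conceal its summands, an idea familiar from additive randomized encodings in cryptography (Halevi et al., 2023; Bitansky et al., 2025). Those constructions may choose the group and the message lengths. Here the addition is over the integers and every summand is $0$, $1$ or $2$.

Section 2 defines the model and the performance metrics. Section 3 presents the algorithm and its mistake bound. Section 4 derives the bound from a stability property of convolutions, which is established in Section 5. Section 6 gives the lower bounds, and Section 7 concludes. Technical proofs appear in the appendices.

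## 2. Preliminaries

### 2.1 Model Formulation

An *additive model* has a state space $S\subseteq\mathbb Z^n$, a finite action space $A$, a known reward function $r:S\times A\to[0,1]$ and a known map $f:S\times A\to\mathbb Z^n$. It consists of $N\ge2$ subsystems, and subsystem $j$ has a parameter $\theta^j$ in a finite set $\Theta^j$. At time $t$ the subsystems independently draw coupling variables
$$y_t^j\sim\alpha_j(\cdot\,|\,s_t,a_t,\theta^j),\qquad y^j_t\in\mathbb Z^n,\quad \|y^j_t\|_1\le B,$$
where $B\ge1$. The next state, assumed to lie in $S$, is
$$s_{t+1}=f(s_t,a_t)+\sum_{j=1}^N y^j_t .$$

The functions $\alpha_j$ are known and otherwise arbitrary. The agent observes the states but **not** the coupling variables.

Let $\Theta=\times_j\Theta^j$, and let $\theta_0\in\Theta$ be the true parameter. For $\theta\in\Theta$ we write $p_\theta$ for the transition kernel, $V^*_\theta$ and $Q^*_\theta$ for the optimal value functions under the discount factor $\gamma\in(0,1)$, and $\pi^*_\theta$ for an optimal stationary policy. Put
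$$D=\sum_{j=1}^N|\Theta^j|,\qquad H=\frac1{1-\gamma}.$$

We consider two classes of additive models. Let $\mathbf 1_1,\dots,\mathbf 1_n$ be the unit vectors of $\mathbb Z^n$, and let $\mathbf 1_0=0$ represent the outside world.

**Definition 1** *An additive model is a **queueing network** if every distribution $\alpha_j(\cdot|s,a,\theta^j)$ is supported on $\{0,\mathbf 1_v-\mathbf 1_u\}$ for some distinct $u,v\in\{0,\dots,n\}$. The subsystem **uses** the pair $\{u,v\}$ if the nonzero value has positive probability. The network has **multiplicity** $\kappa\ge1$ if, for each $(s,a,\theta)$, no pair is used by more than $\kappa$ subsystems.*

The endpoints $u,v$ may depend on $(j,s,a,\theta^j)$. The definition thus allows controlled routing, blocking based on the current state, and an unknown topology. The tandem network of DMS has multiplicity 2.

**Definition 2** *An additive model has **margin** $\zeta\in(0,1/2)$ with $k\ge2$ outcomes if every distribution $\alpha_j(\cdot|s,a,\theta^j)$ has at most $k$ atoms, one of which has probability at least $1/2+\zeta$.*

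This class allows batch arrivals, random routing and fork-join operations, for instance when every subsystem is idle in a given slot with probability at least $2/3$. The dominant atom may depend on $(j,s,a,\theta^j)$.

### 2.2 Performance Metrics

Let $h_t$ be the history up to and including $s_t$, and let $\mathbb E_t$ denote expectation given $h_t$. For a learning algorithm $\mathcal A$, let $V^{\mathcal A}(h_t)=\mathbb E_t\sum_{u\ge t}\gamma^{u-t}r(s_u,a_u)$. We use the two criteria of DMS, the first of which is due to Kakade (2003).

**Definition 3** *The **policy mistake count** and the **action mistake count** are*
$$PMC(\epsilon)=\sum_{t=0}^\infty\mathbb I\{V^{\mathcal A}(h_t)<V^*_{\theta_0}(s_t)-\epsilon\},\qquad AMC(\epsilon)=\sum_{t=0}^\infty\mathbb I\{Q^*_{\theta_0}(s_t,a_t)<V^*_{\theta_0}(s_t)-\epsilon\}.$$

A deterministic algorithm satisfies $V^{\mathcal A}(h_t)\le Q^*_{\theta_0}(s_t,a_t)$, so our upper bounds on the PMC also hold for the AMC.

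Throughout, $C$ and $c$ denote positive constants whose values may change from line to line.

## 3. The Gradual Parameter Elimination Algorithm

The Gradual PEL (G-PEL) algorithm takes two ingredients from PEL: sequential likelihood ratio tests, and the choice of an optimistic parameter at every state. The analysis of PEL pays separately for each elimination, and here there may be exponentially many. G-PEL therefore withdraws a rejected parameter slowly, lowering its value by a small amount at each step. The resulting rule resembles reward-biased estimation (Kumar and Becker, 1982).

**Algorithm 1** Gradual Parameter Elimination

> **Input:** the family of models, an accuracy $\epsilon$ and an error probability $\delta$.
>
> **Initialize:** $\Lambda=\log(3|\Theta|/\delta)$, $\lambda=\epsilon/(4H)$, $J_0=\Theta$, and $G_0(\theta)=\mathrm{age}_0(\theta)=0$ for all $\theta$.
>
> **For** $t=0,1,\dots$ **do**
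> 1. **Select:** $\theta(t)\in\arg\max_{\theta\in\Theta}\{V^*_\theta(s_t)-\lambda\,\mathrm{age}_t(\theta)\}$, with ties broken in a fixed order.
> 2. **Act:** play $a_t=\pi^*_{\theta(t)}(s_t)$ and observe $s_{t+1}$.
> 3. **Update:** $G_{t+1}(\theta)=G_t(\theta)+\log p_\theta(s_{t+1}|s_t,a_t)$.
> 4. **Eliminate:** $J_{t+1}=\{\theta\in J_t: G_{t+1}(\theta)\ge\max_{\theta'\in J_t}G_{t+1}(\theta')-\Lambda\}$.
> 5. **Age:** $\mathrm{age}_{t+1}(\theta)=\mathrm{age}_t(\theta)+\mathbb I\{\theta\notin J_{t+1}\}$.

Our main result is the following.

**Theorem 4** *Let $0<\epsilon,\delta<1$. With probability at least $1-\delta$, G-PEL satisfies*
$$PMC(\epsilon)\le\Big(\frac{DH}{\epsilon}\Big)^{E}\log^2\frac3\delta,$$
*where one may take*

*(a) $E=C(n)$ for a queueing network with $n$ queues;*

*(b) $E=C\kappa$ for a queueing network of multiplicity $\kappa$;*

*(c) $E=C\log N\,\log^2(DH/\epsilon)$ for every queueing network;*

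*(d) $E=C(B,\zeta)\log k\,\log N$ for an additive model with margin $\zeta$ and $k$ outcomes.*

*The constants in (b) and (c) are absolute.*

**Remark 5** The bounds do not depend on $|S|$ or $|A|$, and no mixing or identifiability assumption is made. The algorithm need not know which case applies.

## 4. Proof of the Main Result

The proof is organized as follows. Section 4.1 defines *stability*, which says that a signed combination of accurate parameters is itself accurate. Section 4.2 shows that a mistake is likely to be followed by a step at which the selected parameter is inaccurate. Section 4.3 shows that a surviving parameter has been accurate at almost all past steps. Section 4.4 combines this with stability to bound the number of inaccurate selections, and Section 4.5 concludes.

### 4.1 Stable Families

Let $\iota(\theta)\in\{0,1\}^D$ be the indicator vector of the pairs $(j,\theta^j)$. Put $w(\theta)=\iota(\theta)-\iota(\theta_0)$ and $L=4D^2$. We call $\theta$ a *combination* of $\theta_1,\dots,\theta_I$, where $I\le L$, if
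$$w(\theta)=\sum_{i=1}^Ic_i\,w(\theta_i),\qquad c_i\in\{-1,1\}.$$
In that case every function of the form $\Psi(\theta)=\sum_j\psi_j(\theta^j)$ satisfies
$$\Psi(\theta)-\Psi(\theta_0)=\sum_ic_i\,[\Psi(\theta_i)-\Psi(\theta_0)].\tag{1}$$

Write $d_{s,a}(\theta)=\|p_\theta(\cdot|s,a)-p_{\theta_0}(\cdot|s,a)\|_1$.

**Definition 6** *The family is **$(\xi,\eta)$-stable** if, for all $(s,a)$, every combination $\theta$ of parameters with $d_{s,a}(\theta_i)\le\eta$ satisfies $d_{s,a}(\theta)\le\xi$.*

**Proposition 7** *Let $0<\xi\le1/2$ and $\ell=\log(D/\xi)$. In the four cases of Theorem 4 the family is $(\xi,\eta)$-stable, with $\log(1/\eta)$ equal respectively to*
$$\text{(a) } C(n)\,\ell,\qquad \text{(b) } C\kappa\ell,\qquad \text{(c) } C\ell^3\log N,\qquad \text{(d) } C(B,\zeta)\,\ell\log k\log N .$$

This proposition is the core of the paper and is proved in Section 5. For the rest of this section let $\xi=\epsilon/(2H^2)$, let $\eta$ be given by Proposition 7, and write $d_t=d_{s_t,a_t}$. Step $t$ is *informative* if $d_t(\theta(t))>\xi$. Whether this holds is determined by $h_t$.

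### 4.2 Exploration or Exploitation

**Lemma 8** *Let $\tau\ge t$ be the first informative step from time $t$ on, with $\tau=\infty$ if there is none. If $\theta_0\in J_t$ and $V^{\mathcal A}(h_t)<V^*_{\theta_0}(s_t)-\epsilon$, then $\mathbb E_t\gamma^{\tau-t}>\epsilon/(2H)$.*

**Proof** Let $U_u$ be the maximum in the selection step at time $u$. The set $J_u$ is never empty, so $0\le U_u\le H$. If step $u$ is not informative, the Bellman equation of $\theta(u)$ gives
$$V^*_{\theta(u)}(s_u)\le r(s_u,a_u)+\gamma\,\mathbb E_uV^*_{\theta(u)}(s_{u+1})+H\xi/2 .$$
Also $U_{u+1}\ge V^*_{\theta(u)}(s_{u+1})-\lambda\,\mathrm{age}_u(\theta(u))-\lambda$. Since $\lambda+H\xi/2=\epsilon/(2H)$, we get
$$U_u\le r(s_u,a_u)+\gamma\,\mathbb E_uU_{u+1}+\epsilon/(2H).$$
Iterating up to time $\tau$ yields $U_t\le V^{\mathcal A}(h_t)+\epsilon/2+H\,\mathbb E_t\gamma^{\tau-t}$. Finally, $\theta_0\in J_t$ implies $U_t\ge V^*_{\theta_0}(s_t)$. ∎

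### 4.3 Sequential Testing

**Lemma 9** *There is an event $\mathcal G$ of probability at least $1-2\delta/3$ on which, for all $t$, we have $\theta_0\in J_t$ and*
$$\sum_{u<t}d_u(\theta)^2\le12\Lambda\qquad\text{for every }\theta\in J_t .$$

**Proof** For fixed $\theta$, the likelihood ratio $Z_t=\exp(G_t(\theta)-G_t(\theta_0))$ is a nonnegative supermartingale. So is $Z_t^{1/2}\exp(\frac18\sum_{u<t}d_u(\theta)^2)$, because the Bhattacharyya coefficient of two distributions at $l_1$ distance $d$ is at most $e^{-d^2/8}$ (DMS, Lemma 15).

By Ville's inequality and a union bound, with probability at least $1-2\delta/3$ both processes stay below $e^\Lambda$ for all $\theta$ and $t$. The first bound keeps $\theta_0$ in $J_t$. Then $\theta\in J_t$ implies $Z_t\ge e^{-\Lambda}$, and the second bound gives the claim. ∎

### 4.4 Counting Informative Steps

**Lemma 10** *On $\mathcal G$ the number of informative steps is at most $W=L\,(12\Lambda/\eta^2+4H^2/\epsilon+1)$.*

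**Proof** Say that $t$ *conflicts* with an earlier step $u$ if $d_u(\theta(t))>\eta$. Since $U_t\ge0$, the age of $\theta(t)$ is at most $H/\lambda=4H^2/\epsilon$. Hence $\theta(t)\in J_{t'}$ for some $t'$ with $t-4H^2/\epsilon\le t'\le t$. By Lemma 9, step $t$ conflicts with at most $12\Lambda/\eta^2+4H^2/\epsilon$ earlier steps. We can therefore color the informative steps greedily, in order of time, using at most $W/L$ colors and leaving no conflict within a color.

Suppose that $L$ informative steps share a color. The subset sums of their vectors $w(\theta(t))$ take at most $(L+1)^D<2^L$ values, so two distinct subsets have the same sum. Let $u$ be the earliest step in their symmetric difference. Then $\theta(u)$ is a combination of parameters $\theta(t)$ from later steps of the same color. Each of these has $d_u(\theta(t))\le\eta$, so stability gives $d_u(\theta(u))\le\xi$. This contradicts the fact that $u$ is informative. ∎

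### 4.5 Proof of Theorem 4

**Step 1:** Let $I_u$ indicate that $u$ is among the first $\lfloor W\rfloor+1$ informative steps, and put $Y_t=\mathbb E_t\sum_{u\ge t}\gamma^{u-t}I_u$. Call step $t$ *flagged* if $Y_t>\epsilon/(2H)$. On $\mathcal G$, at most $W$ informative steps precede any $t$, so $Y_t\ge\mathbb E_t\gamma^{\tau-t}$. By Lemma 8, on $\mathcal G$ every policy mistake is flagged.

**Step 2:** On every trajectory, $\sum_t\sum_{u\ge t}\gamma^{u-t}I_u\le H(W+1)$. Hence, given the history at any stopping time, the expected number of flagged steps from that time on is at most $M=2H^2(W+1)/\epsilon$. By Markov's inequality, $\lceil2M\rceil$ further flagged steps occur with conditional probability at most $1/2$. Applying this repeatedly, the number of flagged steps is at most $\lceil2M\rceil\lceil\log_2(3/\delta)\rceil$ with probability at least $1-\delta/3$.

**Step 3:** With probability at least $1-\delta$, therefore,
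$$PMC(\epsilon)\le\frac{CD^2H^2}{\epsilon}\Big(\frac{\Lambda}{\eta^2}+\frac{H^2}\epsilon\Big)\log\frac3\delta .$$
The theorem follows from Proposition 7, since $\Lambda\le D+\log(3/\delta)$ and $\ell\le3\log(DH/\epsilon)$. ∎

## 5. Stability of Convolutions

In this section we prove Proposition 7. The logarithm of a characteristic function is additive over subsystems, so (1) applies to it. Accuracy in $l_1$ controls this logarithm only where the characteristic function is not too small, which in general is guaranteed only at frequencies of order $1/N$. Our task is to get from these frequencies back to $l_1$ distance.

Fix $(s,a)$ and a combination $\theta$ of parameters with $d_{s,a}(\theta_i)\le\eta$. Let $\mathcal T=\{\theta,\theta_0,\theta_1,\dots,\theta_I\}$. For $\vartheta\in\mathcal T$, let $P_\vartheta$ be the law of $X=\sum_jy^j$, and let $\hat P_\vartheta(\varphi)=\mathbb E_\vartheta e^{i\langle\varphi,X\rangle}$ for $\varphi\in\mathbb C^n$. We must show that $\|P_\theta-P_{\theta_0}\|_1\le\xi$. In every case we may assume $\eta\le e^{-C\ell}$ with $C$ large.

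### 5.1 Low Frequencies

Let $\hat\alpha_j(\varphi|\vartheta^j)$ be the characteristic function of $y^j$. Using the branches that vanish at the origin, define
$$\Delta_\vartheta(\varphi)=\sum_j\big[\log\hat\alpha_j(\varphi|\vartheta^j)-\log\hat\alpha_j(\varphi|\theta_0^j)\big].$$

**Lemma 11** *Let $\rho=1/(4NB)$. Then $|\Delta_\vartheta(\varphi)|\le2L\eta$ for all $\vartheta\in\mathcal T$ and all $\varphi\in\mathbb C^n$ with $\|\varphi\|_\infty\le\rho$.*

**Proof** On this polydisc $|e^{i\langle\varphi,X\rangle}-1|\le e^{1/4}-1<0.3$, and likewise for each $y^j$. Thus all the characteristic functions lie within $0.3$ of $1$, and $\Delta_\vartheta=\log\hat P_\vartheta-\log\hat P_{\theta_0}$ with the principal branch. It follows that $|\Delta_{\theta_i}|\le1.3\eta/0.7<2\eta$. Now apply (1). ∎

We also need a standard estimate on analytic continuation (see Appendix A for the proof).

**Lemma 12** *Let $\Omega\subset\mathbb C$ be a bounded domain containing $0$, and let $\mathcal K\subset\Omega$ be compact. There is $c=c(\Omega,\mathcal K)>0$ with the following property. Let $0<\rho\le1/2$ and $0<\nu\le1\le M$. If $F$ is analytic on $\Omega$, $|F|\le M$ on $\Omega$, and $|F|\le\nu$ on $[-\rho,\rho]\cap\Omega$, then $|F|\le M\nu^{c/\log(1/\rho)}$ on $\mathcal K$.*

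### 5.2 Models with a Margin: Proof of Proposition 7(d)

Constants in this subsection depend on $B$ and $\zeta$. We factor out the dominant atom $y^*$, of probability $p$, as in the classical argument of Cuppens (1975):
$$\hat\alpha_j(\varphi|\vartheta^j)=p\,e^{i\langle\varphi,y^*\rangle}(1+u(\varphi)).$$
Here $u$ is a trigonometric polynomial with at most $k-1$ frequencies, each of $l_1$ norm at most $2B$. Its coefficients are nonnegative and sum to at most $q_0=(1-2\zeta)/(1+2\zeta)<1$. Consequently
$$\Delta_\theta(\varphi)=i\langle\varphi,g\rangle+F(\varphi),$$
where $g\in\mathbb Z^n$, and $F$ is a constant plus $2N$ terms of the form $\pm\log(1+u)$.

Choose $K=\lceil C\ell\rceil$ so that $2Nq_0^K/(1-q_0)\le\xi/4$, and put $\omega=\xi/(8Nk^K)$. Define $b>0$ by $e^{2\pi Bb}=q_0^{-1/2}$.

Fix $\varphi\in[-\pi,\pi]^n$. On the rectangle $|\mathrm{Re}\,z|<2$, $|\mathrm{Im}\,z|<b$ we have $|u(z\varphi)|\le\sqrt{q_0}$. So $z\mapsto\Delta_\theta(z\varphi)$ is analytic there and bounded by $CN$. By Lemma 11 its modulus is at most $2L\eta$ for $|z|\le\rho/\pi$. Lemma 12 gives
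$$|\Delta_\theta(\varphi)|\le CN(2L\eta)^{c/\log N}\le\omega$$
when $\log(1/\eta)=C\ell\log k\log N$.

Since $F$ is periodic, $\Delta_\theta(\pi\mathbf 1_v)-\Delta_\theta(-\pi\mathbf 1_v)=2\pi ig_v$. Hence $g=0$, and every Fourier coefficient of $F$ has modulus at most $\omega$.

Expand each $\log(1+u)$ in powers of $u$. The constant and the powers up to $K$ involve at most $2Nk^K$ frequencies in all. The remaining powers have total coefficient mass at most $\xi/4$. The Fourier coefficients of $F$ therefore have $l_1$ norm at most $2Nk^K\omega+\xi/4=\xi/2$. This norm is submultiplicative and $\hat P_\theta=\hat P_{\theta_0}e^F$, so
$$\|P_\theta-P_{\theta_0}\|_1\le e^{\xi/2}-1\le\xi .\qquad∎$$

### 5.3 Queueing Networks: Isolating an Edge

Without a margin the characteristic functions may vanish at real frequencies, and a different argument is needed. From now on the model is a queueing network and $B=2$.

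An *edge* is a pair $e=\{u,v\}$ used at $(s,a)$ by some subsystem under some parameter value. There are at most $D$ edges. Orient each edge, put $b_e=\mathbf 1_v-\mathbf 1_u$, and let $S_e$ be the net flow along it. Then $X=\sum_eS_eb_e$. Under any parameter the $S_e$ are independent, and each is an integer plus a sum of at most $N$ independent Bernoulli variables.

Let $\mu_e(\vartheta)$ and $\sigma_e^2(\vartheta)$ be the mean and variance of $S_e$, and let $\chi_{e,\vartheta}(z)=\mathbb E_\vartheta e^{iz(S_e-\mu_e(\vartheta))}$. Dropping the indices, we have
$$|\chi(z)|\le\exp(\sigma^2|z|^2e^{|z|})\qquad(z\in\mathbb C),\tag{2}$$
$$|\chi(z)|\le e^{-2\sigma^2\sin^2(z/2)}\quad(z\in\mathbb R),\qquad\quad|\chi(z)|\ge e^{-\sigma^2z^2}\quad(z\in[-\tfrac\pi2,\tfrac\pi2]).\tag{3}$$
Inequality (2) follows by expanding each centered Bernoulli factor to second order. Both parts of (3) follow from $|1-p+pe^{iz}|^2=1-4p(1-p)\sin^2(z/2)$.

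Write $\Delta_\vartheta(\varphi)=\sum_ef_e(\langle\varphi,b_e\rangle)$, where
$$f_e(z)=iz[\mu_e(\vartheta)-\mu_e(\theta_0)]+\log\big(\chi_{e,\vartheta}(z)/\chi_{e,\theta_0}(z)\big).$$
Introducing an extra variable $\varphi_0$ gives
$$\Delta_\vartheta(\varphi_1-\varphi_0,\dots,\varphi_n-\varphi_0)=\sum_{e=(u,v)}f_e(\varphi_v-\varphi_u).$$
By Lemma 11 this is bounded by $2L\eta$ on the polydisc of radius $\rho/2$. Its mixed derivative in $\varphi_u$ and $\varphi_v$ is $-f_e''(\varphi_v-\varphi_u)$, because no other term involves both variables. Cauchy's estimate gives $|f_e''(z)|\le32L\eta/\rho^2$ for $|z|\le\rho/4$. Evaluating at zero, and integrating twice, we obtain for all $\vartheta\in\mathcal T$
$$|\sigma_e^2(\vartheta)-\sigma_e^2(\theta_0)|\le\frac1D,\qquad\Big|\log\frac{\chi_{e,\vartheta}(z)}{\chi_{e,\theta_0}(z)}\Big|\le L\eta\quad(|z|\le\rho/4).\tag{4}$$
Cauchy's estimate for first derivatives also gives $\|\mathbb E_\theta X-\mathbb E_{\theta_0}X\|_\infty\le2L\eta/\rho\le1$.

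### 5.4 A Bounded Number of Queues: Proof of Proposition 7(a)

Constants in this subsection depend on $n$. Both laws are supported on $[-N,N]^n$. By Fourier inversion it suffices to show that $|\hat P_\theta(\varphi)-\hat P_{\theta_0}(\varphi)|\le\omega$ for real $\varphi$, where $\omega=\xi/(2N+1)^n$.

Put $z_e=\langle\varphi,b_e\rangle$ and $\mathcal E=\sum_e\sigma_e^2(\theta_0)\sin^2(z_e/2)$. If $\mathcal E>1+\log(2/\omega)$, then by (3) and (4) both transforms have modulus at most $\omega/2$. We may therefore assume $\mathcal E\le C\ell$.

Take a maximum-weight spanning tree of the complete graph on $\{0,\dots,n\}$, with weights $\sigma_e^2(\theta_0)$ and weight zero on unused pairs. Change the coordinates of $\varphi$ by multiples of $2\pi$ so that $|z_e|\le\pi$ on the tree. Every other $z_e$ is a signed sum of at most $n$ tree phases, all on edges of at least its own weight. Hence $\|\varphi\|_\infty\le n\pi$, $|z_e|\le n\pi$, and $\sigma_e^2(\theta_0)z_e^2\le n\pi^2\mathcal E$. Together with (4), this gives $\sum_e\sigma^2_e(\vartheta)z_e^2\le C\ell$ for all $\vartheta\in\mathcal T$.

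By (2) and the bound on the means, the function
$$F(z)=e^{-iz\langle\varphi,\mathbb E_{\theta_0}X\rangle}\big[\hat P_\theta(z\varphi)-\hat P_{\theta_0}(z\varphi)\big]$$
is bounded by $e^{C\ell}$ on $|z|<2$.

For real $|z|\le1/(2n)$, all the phases $zz_e$ lie in $[-\pi/2,\pi/2]$. There no subsystem's characteristic function vanishes, and (3) gives $|\hat P_{\theta_0}(z\varphi)|\ge e^{-C\ell}$. By (1), at these points
$$\hat P_\theta/\hat P_{\theta_0}=\prod_i(\hat P_{\theta_i}/\hat P_{\theta_0})^{c_i},$$
and each ratio on the right is within $\eta e^{C\ell}$ of $1$. So $|F(z)|\le4L\eta e^{C\ell}$ on this segment. Lemma 12 now gives $|F(1)|\le\omega$ when $\log(1/\eta)$ is a sufficiently large multiple of $\ell$. ∎

### 5.5 Arbitrary Topology: Proof of Proposition 7(b) and (c)

When $n$ is large, Fourier inversion on $\mathbb Z^n$ loses an exponential factor, so we work edge by edge. The estimates (4) will determine each flow up to a shift. The shifts are not determined by the mean of $X$, since a circulation does not change queue lengths. On edges of large variance they need not even be close to integers. We handle them by showing that fractional shifts nearly preserve Hellinger distance.

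Choose large absolute constants $C_1,C_2,C_3$, in this order, and put
$$q=\lceil C_1\ell\rceil,\qquad\omega=2^{-q},\qquad K_0=C_2q^3 .$$

- In case (c), take $\log(1/\eta)\ge C_3q^3\log N$. Call an edge *heavy* if $\sigma_e^2(\theta_0)\ge K_0$, and *light* otherwise.
- In case (b), take $\log(1/\eta)\ge C_3\kappa q$, and call every edge light.

**Lemma 13** *For $\vartheta\in\mathcal T$, the function $F_e=\chi_{e,\vartheta}-\chi_{e,\theta_0}$ satisfies $|F_e|\le\omega$ on $[-\pi,\pi]$. If $e$ is light, the same bound holds on $[-2\pi,2\pi]$.*

**Proof** By (4), $|F_e|\le2L\eta$ on $[-\rho/4,\rho/4]$.

In case (b) we use Turán's lemma (see Nazarov, 1993). It states that if $F(z)=\sum_{j=1}^{m}a_je^{i\lambda_jz}$ with real $\lambda_j$, and $I'\subset I$ are intervals, then $\sup_I|F|\le(C|I|/|I'|)^{m-1}\sup_{I'}|F|$. Here $m\le2\kappa+2$, so $|F_e|\le(CN)^{2\kappa+1}2L\eta\le\omega$ on $[-2\pi,2\pi]$.

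For a light edge in case (c), (2) and (4) give $|F_e|\le e^{CK_0}$ on $|z|<8$. By Lemma 12, $|F_e|\le e^{CK_0}(2L\eta)^{c/\log N}\le\omega$ on $[-2\pi,2\pi]$.

Now let $e$ be heavy. For $|z|<2$, the segment from $1$ to $e^{\pm iz}$ is bounded and stays a fixed distance from $(-\infty,0]$. So each factor $1-p+pe^{\pm iz}$ has a bounded logarithm, and $\log(\chi_{e,\vartheta}/\chi_{e,\theta_0})$ is analytic and bounded by $CN$ on this disc. By (4) and Lemma 12, its modulus is at most $\omega/2$ on $[-1,1]$. Hence $|F_e|\le\omega$ there. For $1\le|z|\le\pi$, (3) and (4) bound both terms of $F_e$ by $\omega/2$. ∎

Call a vector $m=(m_e)$ *admissible* if $m_e\in\mathbb Z$ on light edges and $m_e\in\mathbb R$ on heavy edges. For $\vartheta\in\mathcal T$, let $m_e(\vartheta)=\mu_e(\vartheta)-\mu_e(\theta_0)$, rounded to the nearest integer if $e$ is light. On a light edge
$$F_e(2\pi)=e^{-2\pi i\mu_e(\vartheta)}-e^{-2\pi i\mu_e(\theta_0)},$$
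so the rounding error is at most $\omega/4$. The means obey (1), and $(L+1)\omega<1$. Hence
$$m(\theta)=\sum_ic_i\,m(\theta_i).\tag{5}$$

The next lemma represents all the laws of $S_e$ as shifts of one profile (see Appendix B).

**Lemma 14** *There are functions $g_e:\mathbb R\to[0,\infty)$ such that $|\sum_{x\in\mathbb Z}g_e(x-m_e)-1|\le\omega$ for every admissible $m$, and*
$$\sum_{x\in\mathbb Z}\big|\mathbb P_\vartheta(S_e=x)-g_e(x-m_e(\vartheta))\big|\le CN\omega\qquad(\vartheta\in\mathcal T).$$

Let $R_m$ be the image of the product measure $\prod_eg_e(x_e-m_e)$ under the map $(x_e)\mapsto\sum_ex_eb_e$. Its mass is within $2D\omega$ of $1$. Replacing one edge at a time gives
$$\|P_\vartheta-R_{m(\vartheta)}\|_1\le CDN\omega\qquad(\vartheta\in\mathcal T).\tag{6}$$
Let $h(m,m')=\sum_x\sqrt{R_m(x)R_{m'}(x)}$ be the Bhattacharyya coefficient of two such measures.

**Lemma 15** *With the profiles of Appendix B, all admissible $m,m',m''$ satisfy*
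$$|h(m+m'',m'+m'')-h(m,m')|\le CD\omega .$$

The proof is in Appendix C. Its idea is that $h$ has period one in each coordinate of $m''$, yet is smooth on a much longer scale, and so is almost constant.

We can now finish. Let $\mathrm{dist}(m,m')=\|\sqrt{R_m}-\sqrt{R_{m'}}\|_2$. Its square is the sum of the two masses minus $2h(m,m')$. By Lemma 15, a common shift changes $\mathrm{dist}^2$ by at most $CD\omega$. By (6),
$$\mathrm{dist}(m(\theta_i),0)^2\le\|R_{m(\theta_i)}-R_0\|_1\le\eta+CDN\omega .$$
Any two consecutive partial sums in (5) form a common shift of a pair $\{m(\theta_i),0\}$. Since $\eta\le\omega$, the triangle inequality gives $\mathrm{dist}(m(\theta),0)\le CL\sqrt{DN\omega}$.

The Cauchy–Schwarz inequality gives $\|R_m-R_0\|_1\le3\,\mathrm{dist}(m,0)$. Using (6) once more,
$$\|P_\theta-P_{\theta_0}\|_1\le CL\sqrt{DN\omega}\le\xi$$
when $C_1$ is large enough. ∎

## 6. Lower Bounds

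We now show that the factor $\log N$ in Theorem 4(d) is necessary, that the margin cannot be dropped, and that parts (a) and (c) fail once two jobs may move together.

**Theorem 16** *For all large $N$ there are two additive models with $n=1$ and $|\Theta^j|\le2$, in which each $y^j$ takes values either in $\{0,1\}$ or in $\{0,2\}$, with the following property. Let $\gamma\in(0,1)$ and $\epsilon<\gamma/6$. For every algorithm, possibly randomized, there is a parameter under which both $PMC(\epsilon)\ge T$ and $AMC(\epsilon)\ge T$ hold with probability at least $1/2$. Here*

*(a) $T=N^{c\log N}$ in the first model, in which all arrival probabilities are at most $1/3$;*

*(b) $T=e^{c\sqrt N}$ in the second model.*

The first model has margin $1/6$ and $k=B=2$. For fixed $\epsilon$ and $\gamma$, Theorems 4(d) and 16(a) thus determine the worst-case mistake count to be $N^{\Theta(\log N)}$. In the second model each subsystem still has an outcome of probability at least $1/2$, so the threshold in Definition 2 is sharp.

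### 6.1 The Construction

The buffer is emptied in every slot, so $f=0$ and the state is the number of new arrivals. The reward is $1$ if the state is even and $0$ otherwise.

Some of the subsystems are arranged in $g$ groups, and an action is a vector $a\in\{0,1\}^g$. Each subsystem in a group has a binary parameter. Its arrival probability depends only on whether this parameter equals the group's action bit. We use only parameters that are constant on each group, and identify them with vectors $\theta\in\{0,1\}^g$.

Identify a distribution on the nonnegative integers with its generating polynomial. A group contributes $P_+(z)$ if its action bit is correct, and $P_-(z)$ otherwise. The remaining subsystems contribute a fixed $P_\circ(z)$.

**Lemma 17** *Suppose that $P_\circ$ and $P_+$ are even polynomials, that $|P_-(-1)|\le1/3$, and that*
$$\|P_\circ P_+^{\,g-i}P_-^{\,i}-P_\circ P_-^{\,g}\|_1\le\eta\qquad\text{for all } g/4\le i\le g.\tag{7}$$
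*Then the conclusion of Theorem 16 holds with $T=\lfloor\min\{e^{g/8}/12,\ 1/(2\eta)\}\rfloor$.*

**Proof** The action $a=\theta$ makes the next state even with certainty. Any other action does so with probability at most $2/3$, and hence has $Q^*_\theta(s,a)\le V^*_\theta(s)-\gamma/3$.

Call an action *near* if it differs from $\theta$ in fewer than $g/4$ coordinates. Call step $t$ *lucky* if $a_t$ is near, or if the algorithm's probability of choosing a near action given $h_t$ exceeds $1/2$. At any other step the action loses at least $\gamma/3$ and the policy loses at least $\gamma/6$, so both mistake counts increase.

Draw $\theta$ uniformly. Consider a reference process in which every next state has law $P_\circ P_-^g$, whatever the action. Its history is independent of $\theta$. By Hoeffding's and Markov's inequalities, each of its steps is lucky with probability at most $3e^{-g/8}$.

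By (7), the true and reference processes can be coupled so that, before the first lucky step, they separate with probability at most $\eta/2$ per step. A lucky step therefore occurs among the first $T$ steps with probability at most $3Te^{-g/8}+T\eta/2\le1/2$. This holds on average over $\theta$, and hence for some $\theta$. ∎

### 6.2 Proof of Theorem 16

**Part (b).** Let $g=\lfloor\sqrt{N/3}\rfloor$ and $P_\circ=1$, and put
$$P_-(z)=\Big(\frac{1+z}2\Big)^{2g},\qquad P_+(z)=\Big(\frac{1+z}2\Big)^{2g}+\Big(\frac{1-z}2\Big)^{2g}.$$
Thus $P_+$ is the binomial law conditioned on being even. Its roots satisfy $|1+z|=|1-z|$, so they are purely imaginary, and they are nonzero. Therefore
$$P_+(z)=\prod_{j=1}^g(1-p_j+p_jz^2)\qquad\text{for some }p_j\in(0,1).$$

A group consists of $g$ double sources and $2g$ single sources. If its bit is correct, the double sources have probabilities $p_j$ and the single sources are off. Otherwise the double sources are off and the single sources have probability $1/2$.

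We have $P_-(P_+-P_-)=((1-z^2)/4)^{2g}$, whose $l_1$ norm is $4^{-g}$. Replacing the factors $P_+$ one at a time proves (7) with $\eta=g4^{-g}$. Lemma 17 gives the claim.

**Part (a).** We use the following moment-matching lemma (see Appendix D).

**Lemma 18** *Let $R\ge2$ and $M=400^R$. There are $x_j,\tilde x_j\in(0,1/3)$, $1\le j\le R$, such that the polynomials*
$$P_-(z)=\frac{2+z}3\prod_{j=1}^R(1-x_j+x_jz^2)^M,\qquad P_+(z)=\prod_{j=1}^R(1-\tilde x_j+\tilde x_jz^2)^M$$
*differ by a multiple of $(z-1)^{R+1}$.*

Take $R=\lfloor\log N/(10\log800)\rfloor$ and $g=\lceil\log^2N\rceil$. Then $P_\pm$ have degree at most $2N^{1/10}$, and the groups use $g(RM+1)\le N/2$ subsystems. Let $P_\circ(z)=((2+z^2)/3)^{\lfloor N/2\rfloor}$, and switch off any remaining subsystems. All arrival probabilities are at most $1/3$, and $P_-(-1)=1/3$.

Let $F$ be the polynomial inside the norm in (7). We bound it on three parts of the unit circle.

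1. If $z$ is at distance at least $N^{-1/5}$ from both $1$ and $-1$, then $|F(z)|\le2|P_\circ(z)|\le2\exp(-cN^{3/5})$.
2. If $|z+1|\le N^{-1/5}$, then $|P_-(z)|\le1/3+2N^{-1/10}\le1/2$. Hence $|F(z)|\le2\cdot2^{-g/4}$.
3. Let $|z-1|\le N^{-1/5}$. On the disc of radius $1/(2N^{1/10})$ about $1$ we have $|P_+-P_-|\le2e$. Lemma 18 and the Schwarz lemma give $|F(z)|\le g|P_+(z)-P_-(z)|\le2eg\,(2N^{-1/10})^{R+1}$.

Thus $|F|\le e^{-c\log^2N}$ on the circle, and the same bound holds for each of its at most $2N+1$ coefficients. This proves (7) with $\eta=e^{-c\log^2N}$, after decreasing $c$. Lemma 17 completes the proof. ∎

## 7. Conclusion

In two broad classes of additive models, learning from the state alone avoids the exponential dependence on the number of subsystems. For queueing networks the mistake count is at most quasi-polynomial, and it is polynomial when the number of queues or the multiplicity is bounded. For models with a margin the worst case is $N^{\Theta(\log N)}$. Outside these classes, a single queue can require $e^{\Omega(\sqrt N)}$ mistakes.

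These guarantees are statistical. Like PEL, the algorithm plans for every parameter vector, so its running time is exponential in $N$ in general. The parameter sets are finite, and the couplings must enter additively, which excludes overflow caused by simultaneous moves. The lower bounds use a parity reward, and better rates may be possible for smooth value functions.

Two quantitative questions remain open. We do not know whether the bound for general queueing networks can be made polynomial. For unrestricted single and double arrivals, the logarithm of the worst-case mistake count lies between the orders $\sqrt N$ and $N$.

## References

J. Anselmi, B. Gaujal, and L.-S. Rebuffi. Learning optimal admission control in partially observable queueing networks. arXiv:2308.02391, 2023.

N. Bitansky, S. Erabelli, R. Garg, and Y. Ishai. Shuffling is universal: Statistical additive randomized encodings for all functions. Cryptology ePrint Archive, Paper 2025/1442, 2025.

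R. Cuppens. *Decomposition of Multivariate Probabilities.* Academic Press, 1975.

C. Daskalakis and C. Papadimitriou. Sparse covers for sums of indicators. *Probability Theory and Related Fields*, 162:679–705, 2015.

A. De, P. M. Long, and R. A. Servedio. Learning sums of independent random variables with sparse collective support. arXiv:1807.07013, 2018.

I. Diakonikolas, D. M. Kane, and A. Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. In *COLT*, 2016.

K. Dyagilev, S. Mannor, and N. Shimkin. Reinforcement learning with polynomial learning rate in parameterized models. Manuscript, n.d.

S. Halevi, Y. Ishai, E. Kushilevitz, and T. Rabin. Additive randomized encodings and their applications. In *CRYPTO*, 2023.

S. M. Kakade. *On the Sample Complexity of Reinforcement Learning.* PhD thesis, University College London, 2003.

M. Kearns and D. Koller. Efficient reinforcement learning in factored MDPs. In *IJCAI*, 1999.

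P. R. Kumar and A. Becker. A new family of optimal adaptive controllers for Markov chains. *IEEE Transactions on Automatic Control*, 27(1):137–146, 1982.

T. Lattimore, M. Hutter, and P. Sunehag. The sample-complexity of general reinforcement learning. In *ICML*, 2013.

Q. Liu, P. Netrapalli, C. Szepesvári, and C. Jin. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. In *STOC*, 2023.

C. Lu, L. Shi, Z. Chen, C. Wu, and A. Wierman. Overcoming the curse of dimensionality in reinforcement learning through approximate factorization. arXiv:2411.07591, 2024.

D. R. McDonald. On local limit theorem for integer-valued random variables. *Theory of Probability and Its Applications*, 24(3):613–619, 1980.

F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 5(4):3–66, 1993.

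I. Osband and B. Van Roy. Near-optimal reinforcement learning in factored MDPs. In *NIPS*, 2014.

T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NIPS*, 2013.

J. Wan, S. R. Sinclair, D. Shah, and M. J. Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557, 2024.

## Appendix A: Proof of Lemma 12

Dividing by $M$, we may assume $M=1$. We use the two-constants theorem (Ransford, 1995): an analytic function bounded by $1$ in a domain, and by $\nu$ on a part of its boundary, is bounded at each point by $\nu$ raised to the harmonic measure of that part.

Fix $r_0\le1/4$ such that $\Omega$ contains the disc $|z|\le4r_0$. Replace $\rho$ by $\min(\rho,r_0)$, which changes $\log(1/\rho)$ by a bounded factor.

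Apply the theorem in the disc $|z|<2\rho$ slit along $[-\rho,\rho]$. By scale invariance, $|F|\le\nu^{c}$ on $|z|\le\rho$, with $c$ absolute. Hadamard's three-circles theorem, with radii $\rho\le r_0<2r_0$, then gives $|F|\le\nu^{c/\log(1/\rho)}$ on $|z|\le r_0$. A second application of the two-constants theorem, in the fixed domain $\Omega\setminus\{|z|\le r_0\}$, extends this bound to $\mathcal K$ with a smaller $c$. ∎

## Appendix B: Proof of Lemma 14

**Light edges.** Let $g_e$ be the probability mass function of $S_e$ under $\theta_0$. By Lemma 13 and the bound on the rounding error, the law of $S_e$ under $\vartheta$ and the measure $g_e(\cdot-m_e(\vartheta))$ have Fourier transforms within $2\omega$ on $[-\pi,\pi]$. Each has $O(N)$ atoms, so Fourier inversion gives the claim.

**Heavy edges.** We extract fair coins from $S_e$, following the Bernoulli part decomposition of McDonald (1980). A Bernoulli$(p)$ variable is a fair coin with probability $2\min(p,1-p)$, and a constant otherwise. Under $\theta_0$, then, $S_e$ is a mixture of the laws $l+\mathrm{Bin}(K,1/2)$, with weights $p_{K,l}$.

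The number $K\le N$ of fair coins is a sum of independent indicators with mean at least $2\sigma_e^2(\theta_0)\ge2K_0$. By Chernoff's bound, $\mathbb P(K<K_0)\le e^{-K_0/4}$.

Extend the binomial coefficient by $\binom Ky=K!/(\Gamma(y+1)\Gamma(K-y+1))$. For real $y$ define
$$\beta_K(y)=2^{-K}\binom Ky\,\mathbb I\{0\le y\le K\},\qquad g_e(y)=\sum_{K\ge K_0}\sum_lp_{K,l}\,\beta_K(y-l).$$
Cauchy's beta integral states that
$$2^{-K}\binom Ky=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\frac{1+e^{iz}}2\Big)^Ke^{-izy}\,dz.\tag{8}$$
So for real $m$, the numbers $2^{-K}\binom K{x-m}$, $x\in\mathbb Z$, are the Fourier coefficients of $e^{izm}((1+e^{iz})/2)^K$ on $[-\pi,\pi]$. For $u>0$ and $K\ge2$, the reflection formula gives
$$\Big|\binom K{K+u}\Big|=\Big|\binom K{-u}\Big|=\frac{|\sin\pi u|}{\pi u}\cdot\frac{K!}{(u+1)\cdots(u+K)}\le\frac2{(u+1)(u+2)}.$$
The indicator in $\beta_K$ therefore removes coefficients of total modulus at most $4\cdot2^{-K}$.

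It follows that on $[-\pi,\pi]$, the Fourier transform of $g_e(\cdot-m)$ is within $e^{-K_0/4}+4\cdot2^{-K_0}\le\omega$ of $e^{izm}\,\mathbb E_{\theta_0}e^{izS_e}$. Taking $z=0$ gives the bound on the mass. For $m=m_e(\vartheta)$, Lemma 13 shows that the transform is within $2\omega$ of $\mathbb E_\vartheta e^{izS_e}$. Fourier inversion finishes the proof as before. ∎

## Appendix C: Proof of Lemma 15

It suffices to show that shifting one coordinate changes $h$ by at most $12\omega$. Fix an edge $e$, and let $h(\tau)$ be the coefficient obtained by adding $\tau$ to both $m_e$ and $m'_e$. Increasing $\tau$ by one translates both measures by $b_e$. So $h(\tau+1)=h(\tau)$, which settles the case of a light edge. Assume that $e$ is heavy.

**Step 1: An analytic approximation.** The first shifted measure gives the point $x$ the mass
$$\sum_{K\ge K_0}\ \sum_{y\in\mathbb Z-m_e}v_x(K,y)\,\beta_K(y-\tau).\tag{9}$$
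The weights $v_x(K,y)\ge0$ collect the mixture weights and the contribution of the other edges. They do not depend on $\tau$, and $\sum_xv_x(K,y)\le2\sum_lp_{K,l}$ for every $y$.

Let $a_x(\tau)$ be the part of (9) with $|y-K/2|\le K/(200q)$, extended to complex $\tau$ through the Gamma function. Define $a'_x(\tau)$ in the same way from $m'$.

The logarithmic derivative of $\binom Ky$ is $\psi(K-y+1)-\psi(y+1)$, where $\psi$ is the digamma function. We have $|\psi'(w)|\le1/(\mathrm{Re}\,w-1)$ for $\mathrm{Re}\,w>1$. So for complex $y$ with $|y-K/2|\le K/4$, this derivative has modulus at most $8|y-K/2|/K$.

Since $K_0\ge600q^2$, each retained term has $|y-\tau-K/2|\le K/(100q)$ whenever $|\tau|\le3q$. Its logarithm therefore differs from its value at $\tau=0$ by at most $0.24$. Hence
$$|a_x(\tau)-a_x(0)|\le0.3\,a_x(0)\qquad(|\tau|\le3q),$$
and likewise for $a'_x$. The finite sum
$$\tilde h(\tau)=\sum_x\sqrt{a_x(\tau)}\sqrt{a'_x(\tau)}$$
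is thus analytic on $|\tau|\le3q$. It is real for real $\tau$, and bounded by $3$ by the Cauchy–Schwarz inequality.

**Step 2: The approximation error.** On $[0,K]$ we have
$$-(\log\beta_K)''(y)=\psi'(y+1)+\psi'(K-y+1)\ge\frac1{y+1}+\frac1{K-y+1}\ge\frac2K.$$
Also $\beta_K(K/2)\le1$ by (8). By symmetry about $K/2$, it follows that $\beta_K(y)\le\exp(-(y-K/2)^2/K)$.

For real $\tau\in[0,q]$, every term omitted from (9) has $|y-\tau-K/2|\ge K/(400q)$. The omitted mass, summed over $x$, is at most
$$2(N+1)\exp\big(-K_0/(400q)^2\big)\le\omega^4$$
when $C_2$ is large. By the Cauchy–Schwarz inequality, $|h(\tau)-\tilde h(\tau)|\le3\omega^2$ on $[0,q]$.

**Step 3: Interpolation.** By periodicity, the values $\tilde h(0),\dots,\tilde h(q-1)$ are all within $3\omega^2$ of $h(0)$. So for $1\le j<q$, the $j$-th forward difference of $\tilde h$ at $0$ has modulus at most $3\cdot2^j\omega^2$. Cauchy's estimate on discs of radius $2q$ gives
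$$|\tilde h^{(q)}|\le3\,q!/(2q)^q\le3\omega\qquad\text{on }[0,q].$$

Apply Newton's interpolation formula with nodes $0,\dots,q-1$. For $\tau\in[0,1]$ we have $|\binom\tau j|\le1$, so
$$|\tilde h(\tau)-\tilde h(0)|\le3\cdot2^q\omega^2+3\omega=6\omega .$$
Thus $|h(\tau)-h(0)|\le12\omega$ on $[0,1]$, and by periodicity for every real $\tau$. ∎

## Appendix D: Proof of Lemma 18

Let $x_j=j/(4R)$, and put
$$\Pi(u)=\prod_{j=1}^R(1+x_ju),\qquad\Phi(u)=\frac{2+\sqrt{1+u}}3 .$$
Let $\tilde\Pi$ be the Taylor polynomial of degree $R$ of $\Pi\,\Phi^{1/M}$ at $u=0$. Then $\tilde\Pi^M=\Pi^M\Phi+O(u^{R+1})$. Substituting $u=z^2-1$ proves the lemma, provided that $\tilde\Pi(u)=\prod_j(1+\tilde x_ju)$ with $\tilde x_j\in(0,1/3)$. We now verify this.

On $|u|\le1/2$ we have $|\Phi^{1/M}-1|\le1/M$ and $|\Pi|\le(9/8)^R$. By Cauchy's estimate, the coefficients of $\tilde\Pi-\Pi$ have total modulus at most
$$2(9/4)^R/M<(16e)^{-R}.$$
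So the monic polynomials $x^R\tilde\Pi(-1/x)$ and $x^R\Pi(-1/x)=\prod_j(x-x_j)$ differ by less than $(16e)^{-R}$ on $[0,1]$.

At the points $(i+\frac12)/(4R)$, $i=0,\dots,R$, the second polynomial alternates in sign. Its modulus there is at least
$$(4R)^{-R}\,2^{-R}\,i!\,(R-i)!\ \ge\ (4R)^{-R}\,4^{-R}R!\ \ge\ (16e)^{-R}.$$
The first polynomial therefore alternates in sign at the same points. They all lie in $(0,1/3)$, so it has $R$ roots $\tilde x_j$ in that interval, as required. ∎
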